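# On Encoding-Independent Representation Complexity of Model-based and Model-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Huang and Russell exhibit MDPs whose transition and reward functions have small constant-depth circuits while the optimal $Q$-function does not. We ask whether such a gap belongs to the MDP or only to the way its states are written down. For their Majority MDPs it is the latter: $O(\log n)$ extra state bits remove it. For stochastic MDPs we prove an unconditional gap that survives every encoder, even a randomized, history-dependent encoder of unlimited computational power. We also determine how large this gap can be. Consider two-action MDPs with a model in $\mathbf{AC}^0$ and a $Q$-function in $\mathbf{NC}^1$. Representing the latent dynamics, rewards and $Q$-values to a small constant error, under the best encoder, takes constant-depth circuits of size
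$$2^{\,n^{\Theta(1/\log^* n)}}$$
in the worst case. The iterated logarithm appears in both bounds, and we obtain the matching exponent for every error down to $1/n$. On our hard instance we also find the asymptotically exact trade-off between model error and value error.

## 1 Introduction

One explanation for the advantage of model-based reinforcement learning (RL) is that the rules of an environment can be much simpler than their long-term consequences. Zhu et al. (2024) made this precise with circuit complexity. In their Majority MDPs, the transition and reward functions are in $\mathbf{AC}^0$ and the optimal $Q$-function is not.

That statement concerns a particular encoding of states as bit strings, and an agent need not keep the encoding it is given. A latent world model maps its history to a latent state, and fits the dynamics, the reward and the value on that latent state. This suggests the following question.

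> *Can the states always be re-encoded so that the model and the $Q$-function are simple at the same time?*

Either one alone can be made simple. The original encoding has a simple model. Appending the $Q$-values to the state makes the $Q$-function trivial, but then the model must produce the $Q$-values of the next state. The question is whether some encoding avoids both costs.

We answer it for MDPs with two actions, a model in $\mathbf{AC}^0$ and a $Q$-function in $\mathbf{NC}^1$. If the transitions are deterministic, as in Majority MDPs, a known technique from dynamic complexity gives a positive answer (Section 3.1). Our contributions concern stochastic transitions.

- **A gap in every encoding.** We construct *Fingerprint MDPs*, for which every encoder needs constant-depth circuits of size $2^{n^{\Omega(1/\log^* n)}}$ to reach a small constant error. We make no complexity assumption and do not require that the state can be decoded from the latent state.
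- **An exact trade-off.** Below that size, every representation of this MDP satisfies $2e_{\mathrm{model}}+4e_Q\ge 1-o(1)$. The whole boundary is attained by tossing a coin between the two trivial encodings above (Theorem 3.4).
- **A matching upper bound.** Every MDP in the class has a representation of size $2^{n^{O(1/\log^* n)}}$ with exact latent dynamics and arbitrarily small constant error in rewards and values. For general error $\varepsilon$, both bounds hold with $\log^* n$ replaced by the number of logarithms needed to bring $n$ below $1/\varepsilon$ (Theorems 3.5 and 3.7).

### 1.1 Related work

**Representation complexity in RL.** Dong et al. (2020) compared models and $Q$-functions by counting linear pieces, and Zhu et al. (2024) introduced the circuit framework. Feng and Zhong (2024) gave MDPs with $\mathbf{AC}^0$ models whose optimal values are $\mathbf{NP}$-complete or $\mathbf P$-complete. All these results fix the encoding. Under an assumption such as $\mathbf{NP}\not\subseteq\mathbf P/\mathrm{poly}$, hardness can be made to survive exact re-encoding by letting the actions write the instance. Our bounds are unconditional, allow constant error, and match.

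**Latent models.** Our notion of model error compares encoding after a transition with predicting after an encoding. This is the consistency requirement of Gelada et al. (2019), Hafner et al. (2019) and Gonzalez Laiz and Schneider (2026). The step-by-step couplings in our lower bound are of the kind that underlie bisimulation metrics (Ferns et al., 2004).

**Dynamic complexity.** Re-encoding a deterministic MDP amounts to maintaining auxiliary data by constant-depth updates. Schwentick et al. (2017, Theorem 7) maintain every uniform $\mathbf{AC}^1$ query under finitely many parameter-free first-order changes. Proposition 3.2 is their prefetching argument in our setting. It does not apply when a state has exponentially many successors. Our upper bound handles that case by changing how the noise is generated. It also uses sparse look-ahead trees (Kearns et al., 2002) and the idea of spreading a computation over several updates (Datta et al., 2019).

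**Complexity of sampling.** Lovett and Viola (2012) combined noise sensitivity with hypercontractivity to show that $\mathbf{AC}^0$ circuits cannot sample good codes, and we use the same combination. See Viola (2020) and Byramji et al. (2026) for later sampling lower bounds. Those results concern a specified output distribution. They would apply directly if the state could be decoded in $\mathbf{AC}^0$, or if there were enough actions for the $Q$-values of one state to spell out a long codeword. Here the encoder chooses the distribution to be sampled, and a latent state exposes only a constant number of bits. We bridge this with iterated fingerprinting, in the spirit of identification codes (Ahlswede and Dueck, 1989).

### 1.2 Notations

Logarithms are in base 2. We write $\log^{(j)}$ and $\exp^{(j)}$ for the $j$-fold iterates of $\log x$ and $2^x$, and $\log^* n$ for the least $j$ with $\log^{(j)}n\le1$. Put
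$$\lambda(n,\varepsilon)=\min\{j\ge1:\ \log^{(j)}n\le 1/\varepsilon\}.$$
Thus $\lambda=\log^*n-O(1)$ for fixed $\varepsilon$, and $\lambda=1$ for $\varepsilon\le1/\log n$. We write $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ denotes total variation distance.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider episodic MDPs indexed by $n$, with actions $\{0,1\}$, a fixed initial state $s_1$, states of $\mathrm{poly}(n)$ bits, and horizon $H\le\mathrm{poly}(n)$. The step number is part of the state. After step $H$, the process stays in a terminal state with no reward.

Transitions are given by a *sampler*: $s_{h+1}=\mathbb T(s_h,a_h,u_h)$, where $u_h$ is a fresh uniform bit string. We denote the reward by $r(s,a)$ and the optimal $Q$-function by $Q^*(s,a)$. Both lie in $[0,1]$, except in Section 3.1, where all computations are exact and the scale is irrelevant. A policy chooses actions, possibly at random, from the history of states and actions.

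### 2.2 Function approximation

**Definition 2.1 (Representation).** A *representation* of an MDP consists of the following, for each step $h$.

- An *encoder*, which draws a bit string $z_h$ from an arbitrary distribution depending on $s_h$ and on all earlier states, actions and latent states. Its complexity is unrestricted.
- A *latent model* $M_h(z,a,u)$, which is a circuit that produces a next latent state from a uniform seed $u$.
- Two *heads* $\widehat r_h(z,a)$ and $\widehat Q_h(z,a)$, which are circuits. Their output bits $q_0q_1\cdots$ are read as $\min\{1,\sum_i2^{-i}q_i\}$.

The *size* and *depth* of the representation are the maximum size and depth of these circuits.

Let $\eta_h=(s_1,z_1,a_1,\dots,s_h,z_h,a_h)$. Under a given policy, the three errors are
$$
\begin{aligned}
e_{\mathrm{model}}&=\sum_{h<H}\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(z_{h+1}\mid\eta_h),\ \mathrm{Law}_u(M_h(z_h,a_h,u))\big),\\
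e_{\mathrm{reward}}&=\max_h\mathbb E\big(\widehat r_h(z_h,a_h)-r(s_h,a_h)\big)^2,\\
e_Q&=\max_h\mathbb E\big(\widehat Q_h(z_h,a_h)-Q^*(s_h,a_h)\big)^2 .
\end{aligned}
$$
The model error is summed over steps because the sum controls the accuracy of a latent rollout. A representation is *$\varepsilon$-accurate* if all three errors are at most $\varepsilon$ under every policy. It is *exact* if it is $0$-accurate.

**Remark 2.2 (Why the model is a sampler).** Zhu et al. (2024, Appendix E) describe a stochastic model by a circuit that evaluates the probability of a given next state. Under that convention, appending the $Q$-values removes every gap on valid encodings, since the circuit never has to produce the next latent state. A sampler must produce it, as a deterministic transition circuit does.

### 2.3 Circuit complexity

Circuits have NOT gates and AND and OR gates of unbounded fan-in. Size counts all vertices, including inputs. The class $\mathbf{AC}^0$ allows polynomial size and constant depth, and $\mathbf{AC}^1$ allows depth $O(\log n)$. The class $\mathbf{NC}^1$ is $\mathbf{AC}^1$ restricted to fan-in two. All classes are nonuniform, and circuits for an MDP need only be correct on reachable states.

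**Definition 2.3 (Simple family).** A family of MDPs as in Section 2.1 is *simple* if $\mathbb T,r\in\mathbf{AC}^0$ and $Q^*\in\mathbf{NC}^1$.

## 3 Theoretical Results

Section 3.1 shows how re-encoding removes the gap in deterministic MDPs. Section 3.2 gives a gap that cannot be removed, and Section 3.3 shows that its size is the largest possible.

### 3.1 Warm up example

A state of the Majority MDP consists of a string $x\in\{0,1\}^n$ and a pointer. The pointer runs through $0,\dots,n$ in a fixed order that starts at $0$ and stops at $n$. If the action is $1$ and a condition $C(x)$ holds, the bit under the pointer is flipped (nothing happens at position $0$). Otherwise the pointer advances. The reward is $1$ when the pointer is at $n$ and $x$ equals a target string.

**Proposition 3.1.** Every Majority MDP with $C\in\mathbf{AC}^0$ has an exact representation of polynomial size and constant depth that appends only $\lceil\log(n+1)\rceil$ bits to the state.

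*Proof.* Append the Hamming distance from $x$ to the target. A transition changes it by $0$ or $\pm1$, so it can be updated in $\mathbf{AC}^0$.

The goal is reachable exactly when two conditions hold. First, all positions already passed are correct. Second, for each wrong position $i$, the condition $C$ holds on the string obtained from $x$ by correcting the positions that precede $i$ in the pointer order. Both tests are in $\mathbf{AC}^0$. If they pass, the time $D(s)$ to the goal is the number of remaining pointer moves plus the stored distance. Otherwise $D(s)=\infty$. At step $h$, with successor $s'$, we have $Q^*(s,a)=r(s,a)+\max\{0,H-h-D(s')\}$. ∎

The phenomenon is general.

**Proposition 3.2 (after Schwentick et al., 2017).** Every deterministic two-action family with $\mathbb T,r\in\mathbf{AC}^0$ and $Q^*\in\mathbf{AC}^1$ has an exact representation of polynomial size and constant depth.

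*Proof.* Let the circuit for $Q^*(s,\cdot)$ have $D=O(\log n)$ layers. For each action word $w$ with $|w|\le D$, store the state reached from $s$ by $w$ and the first $D-|w|$ layers of the circuit on that state. The empty word gives $Q^*(s,\cdot)$.

After action $a$, the new entry for a word $w$ with $|w|<D$ is the old entry for $aw$ with one more layer evaluated. Each entry with $|w|=D$ needs one application of $\mathbb T$ to a stored state. ∎

### 3.2 A family of MDPs with a gap in every encoding

We first define a way to shorten a string in rounds. Fix an integer $b$ with $64\le b\le\log n$. Put $n_0=n$ and $n_j=4\lceil\log n_{j-1}\rceil$, and let $L$ be the first index with $n_L\le b$. Let $\mathbb K_j$ be the field with $2^{n_j/2}\ge n_{j-1}^2$ elements.

For a bit string $y$, let $p_y$ be the polynomial whose coefficients are the bits of $y$. Given $x\in\{0,1\}^n$ and points $i_j\in\mathbb K_j$, define the *fingerprints*
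$$y_0=x,\qquad y_j=\big(i_j,\ p_{y_{j-1}}(i_j)\big)\in\{0,1\}^{n_j}\quad(j\in[L]).$$
We pad $y_L$ with zeros to length $b$.

**Definition 3.3 (Fingerprint MDP).** Let $1\le k\le b+1$, and let $g:\{0,1\}^b\times\{0,1\}^k\to[0,1]$ take values that are multiples of $2^{-b}$. Put $h^*=L+1+k$. The *Fingerprint MDP with payoff $g$* has horizon $h^*+n+1$ and proceeds as follows.

- At step $1$, a uniform $x\in\{0,1\}^n$ is drawn and stored.
- At step $j+1$, for $j\in[L]$, a uniform $i_j\in\mathbb K_j$ is drawn and stored.
- The actions at steps $L+2,\dots,h^*$ are stored as $w\in\{0,1\}^k$. All other actions are ignored.
- During the next $n$ steps, a register computes $p_x(i_1)$ by Horner's rule.
- The last step pays $g(y_L,w)$. All other rewards are zero.

Fingerprint MDPs form simple families (Lemma B.2). The environment postpones computing the fingerprints, but the $Q$-function cannot, since
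$$Q^*(s_{h^*},a_{h^*})=g(y_L,w).$$

The *inner-product* Fingerprint MDP has
$$b=128+\log^*n,\qquad k=b+1,\qquad g(y,w)=\langle y,w_{1..b}\rangle+w_{b+1}\bmod2.$$

**Theorem 3.4 (Exact trade-off).** There is an absolute constant $c>0$ such that the inner-product Fingerprint MDP has the following properties.

- For every fixed $d$, every representation of depth $d$ and size at most $2^{n^{c/(d\log^*n)}}$ satisfies, under the uniformly random policy,
$$2e_{\mathrm{model}}+4e_Q\ \ge\ 1-\sqrt{2/b}-O(n^{-1/4})\ =\ 1-o(1).$$
- For every $\theta\in[0,1]$, some representation of polynomial size and constant depth has $e_{\mathrm{model}}=\theta/2$, $e_Q=(1-\theta)/4$ and $e_{\mathrm{reward}}=0$ under every policy.

**Theorem 3.5 (Lower bound at every accuracy).** There is an absolute constant $c>0$ such that the following holds for every $\varepsilon=\varepsilon(n)\in[1/n,1/7]$. There is a simple family for which, for every fixed $d$ and all large $n$, every $\varepsilon$-accurate representation of depth $d$ has size greater than
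$$2^{\,n^{c/(d\,\lambda(n,\varepsilon))}}.$$

The proofs are in Appendices B.2 and B.3. We run several latent rollouts with slightly different first seeds and identical later seeds. Small circuits are insensitive to this perturbation, so the rollouts predict almost the same values. Each rollout can be coupled with a true trajectory. By hypercontractivity, these trajectories almost always have different strings $x$. Their fingerprints are then likely to stay different under any step-by-step coupling, so a common prediction cannot fit them all.

**Remark 3.6 (The role of the policy).** In the inner-product MDP, all actions before step $h^*$ are optimal. The proof uses only the model errors before $h^*$ and the value error, averaged over both actions, at $h^*$. The lower bound therefore holds on the state distribution of an optimal policy.

### 3.3 A matching upper bound for all simple families

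The factor $\lambda$ enters the lower bound as the number of fingerprinting rounds. No other simple family avoids it.

**Theorem 3.7 (Upper bound).** For every simple family there are constants $C,d_0$ such that the following holds for every fixed $d\ge d_0$, all large $n$, and all $\varepsilon\in[1/n,1/7]$. There is an $\varepsilon$-accurate representation with $e_{\mathrm{model}}=0$, depth at most $d$, and size at most
$$2^{\,n^{C/(d\,\lambda(n,\varepsilon))}}.$$

The proof is in Appendix B.4. We replace the sampler by one with the same transition law, which draws several candidate successors, sorts them by a short summary of their future values, and selects a uniformly random rank. The current $Q$-values can then be predicted from the recent ranks and actions and one summary that is $\Theta(\lambda)$ steps old. This gives the latent model $\Theta(\lambda)$ steps to compute each summary. The encoder is randomized and history-dependent, and its latent state determines the true state.

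Theorems 3.5 and 3.7 together show that the worst-case size over simple families is $2^{n^{\Theta(1/(d\lambda))}}$ for all sufficiently large constant depths $d$.

**Remark 3.8 (The assumption on $Q^*$).** Given circuits for $\mathbb T$ and $r$, the function $Q^*$ is computable in polynomial space. Hence any two-action, polynomial-horizon family with an $\mathbf{AC}^0$ model that violated the conclusion of Theorem 3.7 would prove that $\mathbf{PSPACE}$ is not contained in nonuniform $\mathbf{NC}^1$.

## 4 Conclusions

Within simple families, re-encoding removes the gap between the model and the $Q$-function when transitions are deterministic. With stochastic transitions the gap can survive every encoding, and its worst-case size at small constant error is $2^{n^{\Theta(1/\log^*n)}}$. These are asymptotic statements about AND/OR circuits. They do not give lower bounds for neural networks, and we report no experiments. Three questions remain open.

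1. Does Theorem 3.7 hold with an encoder that is a deterministic function of the current state?
2. Is there an unconditional encoding-independent gap for deterministic MDPs with polynomially many actions?
3. Is there one for two-action MDPs that use only $O(\log n)$ random bits per step?

## A Supplementary Background on Circuit Complexity

A *$p$-noisy copy* of a string is obtained by flipping each bit independently with probability $p$. A uniform string and a $p$-noisy copy of it are called *$(1-2p)$-correlated*.

**Proposition A.1 (Boppana, 1997).** There is an absolute constant $B\ge1$ such that every Boolean function $f$ with a circuit of size $S\ge2$ and depth $D$ has total influence at most $(B\log S)^D$. Consequently, if $u$ is uniform and $u'$ is a $p$-noisy copy, then $\mathbb P[f(u)\ne f(u')]\le p(B\log S)^D$.

**Proposition A.2 (Hypercontractivity; O'Donnell, 2014, Chapter 9).** If $u,u'$ are $\rho$-correlated with $0\le\rho\le1$, then every real function $f$ satisfies $\mathbb E[f(u)f(u')]\le\|f\|_{1+\rho}^2$. If $0\le f\le1$, this is at most $(\mathbb Ef)^{2/(1+\rho)}$.

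We use freely that any function of $O(\log n)$ bits with polynomially many outputs is in $\mathbf{AC}^0$, by table lookup. We also use that parity and iterated addition are in $\mathbf{NC}^1$, and the following standard fact.

**Claim A.3.** For $f\in\mathbf{NC}^1$ there is a constant $c_f$ such that, for every integer $1\le\Delta\le\log n$, the function $f$ has circuits of depth $3\Delta$ and size $\mathrm{poly}(n)\,2^{O(n^{c_f/\Delta})}$.

*Proof.* Cut a fan-in-two circuit of depth $c_f\log n$ into $\Delta$ slices of nearly equal depth. Each gate depends on at most $2n^{c_f/\Delta}$ wires entering its slice. Write it as a DNF in those wires. ∎

## B Proofs of Main Results

### B.1 Useful results

**Lemma B.1 (Number of rounds).** We have $\sum_{j=1}^L1/n_{j-1}\le2/b$ and $\sum_{j=1}^Ln_j=O(\log n)$. There is an absolute constant $c_1$ such that $L\le c_1J$, where $J$ is the least integer with $\log^{(J)}n\le b$.

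*Proof.* The map $\phi(x)=4\lceil\log x\rceil$ satisfies $\phi(x)\le x/2$ for $x>64$. Both sums are therefore dominated by geometric series, and $n_{L-1}>b$ gives the first bound.

Also $\phi(\phi(x))\le\log x$ for all $x$ above an absolute constant. So a constant number $c_1$ of rounds suffices to bring any $x>64$ down to at most $\max\{64,\log x\}$. Apply this at most $J$ times. ∎

**Lemma B.2.** Every family of Fingerprint MDPs is simple.

*Proof.* The state consists of the step number, $x$, the points $i_j$, the word $w$ and the register. By Lemma B.1, everything except $x$ takes $O(\log n)$ bits. A transition copies random bits, copies the action, or updates the register from $i_1$ and one selected bit of $x$. The reward depends on $O(\log n)$ bits, because $y_1$ consists of $i_1$ and the final register. Hence $\mathbb T,r\in\mathbf{AC}^0$.

For each fixed $i_1$, the map $x\mapsto p_x(i_1)$ is linear over $\mathbb F_2$. So $g(y_L,w)$ is an $\mathbf{NC}^1$ function of $(x,i_1,\dots,i_L,w)$, and so is its maximum over the bits of $w$ not yet chosen. After step $1$, the value $Q^*$ is the average of this maximum over the points not yet drawn. The number of terms is a power of two bounded by $\mathrm{poly}(n)$. At step $1$, the value is a constant. Thus $Q^*\in\mathbf{NC}^1$. ∎

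Both lower bounds rest on the next lemma.

**Lemma B.3 (Different fingerprints with the same prediction).** Let $n$ be sufficiently large. Consider a representation of a Fingerprint MDP with depth $d$ and size $S$, where
$$dh^*\le\log\log n,\qquad S\le2^{n^{1/(5dh^*)}}.$$
Run the uniformly random policy, and write $Y=y_L$ and $W=w$. The process can be defined jointly with a random function $F:\{0,1\}^k\to[0,1]$ so that the following hold.

**(a)** $W$ is uniform and independent of $(Y,F)$, and $\mathbb P[F(W)\ne\widehat Q_{h^*}(z_{h^*},a_{h^*})]\le e_{\mathrm{model}}$.

**(b)** For every $K$ there are jointly distributed pairs $(Y^\alpha,F^\alpha)_{\alpha\in[K]}$, each with the law of $(Y,F)$, and a random function $\bar F:\{0,1\}^k\to[0,1]$, such that for all $w$ and all $\alpha\ne\alpha'$,
$$\mathbb E|F^\alpha(w)-\bar F(w)|\le2n^{-1/4},\qquad \mathbb P[Y^\alpha=Y^{\alpha'}]\le 2/b+2^{-\sqrt n}.$$

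*Proof.* **Step 1: driving the true process by the model's seeds.** Fix a history $\eta_h$. Take a maximal coupling of the true conditional law of $z_{h+1}$ with the law of $M_h(z_h,a_h,u)$. Extend it by drawing $s_{h+1}$ conditionally on $z_{h+1}$, and $u$ conditionally on the output of $M_h$. Let $\Gamma_h(\cdot\mid\eta_h,u)$ be the resulting law of $(s_{h+1},z_{h+1})$ given $u$.

Generate the process by drawing, at each step, a uniform action $a_h$, a fresh uniform seed $u_h$, and then
$$(s_{h+1},z_{h+1})\sim\Gamma_h(\cdot\mid\eta_h,u_h).$$
Averaging over $u_h$ recovers the true conditional law, so this is the true process. By maximality of the couplings,
$$\sum_h\mathbb P[z_{h+1}\ne M_h(z_h,a_h,u_h)]= e_{\mathrm{model}}.\tag{1}$$

For $w\in\{0,1\}^k$, consider the action sequence $(a_1,\dots,a_{L+1},w)$. Starting from $z_1$, iterate the latent model on this sequence with seeds $u_1,\dots,u_{h^*-1}$. Apply $\widehat Q_{h^*}$ to the result and the last action $w_k$. Call the output $F(w)$.

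Neither $Y$ nor the function $F$ depends on the actions actually taken after step $L+1$, so $W$ is independent of $(Y,F)$. If none of the events in (1) occurs, the rollout for $w=W$ reproduces $z_1,\dots,z_{h^*}$. This proves (a).

**Step 2: the copies.** Put $p=n^{-1/2}$. Draw a uniform seed $\bar u$, and let $u_1^1,\dots,u_1^K$ be conditionally independent $p$-noisy copies of it.

Run $K$ copies of the construction in Step 1. They share $z_1$, the actions, and the seeds $u_2,u_3,\dots$. Copy $\alpha$ uses the first seed $u_1^\alpha$ and its own independent randomness for the draws from $\Gamma_h$. Each resulting pair $(Y^\alpha,F^\alpha)$ has the law of $(Y,F)$. Define $\bar F$ by the latent rollout with first seed $\bar u$.

**Step 3: the predictions are close.** Fix $w$, $z_1$, the actions and the later seeds. Each output bit of the rollout is then computed from the first seed by a circuit of size at most $h^*S$ and depth at most $dh^*$. For large $n$,
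$$(B\log(h^*S))^{dh^*}\le(2B)^{\log\log n}\,n^{1/5}\le n^{1/4}.$$
By Proposition A.1, each output bit differs between $\bar u$ and $u_1^\alpha$ with probability at most $n^{-1/4}$. The weights of the bits sum to at most $2$, which gives the first bound in (b).

**Step 4: the initial strings differ.** Condition on $z_1$ and $a_1$. Let $f_x(u)$ be the probability that $\Gamma_1(\cdot\mid\eta_1,u)$ produces the string $x$. Then $0\le f_x\le1$ and $\mathbb Ef_x=2^{-n}$.

The seeds $u_1^\alpha$ and $u_1^{\alpha'}$ are $\rho$-correlated with $\rho=(1-2p)^2\le1-2p$. Proposition A.2 gives
$$\mathbb P[x^\alpha=x^{\alpha'}]=\sum_x\mathbb E\big[f_x(u_1^\alpha)f_x(u_1^{\alpha'})\big]\le2^{-n(1-\rho)/(1+\rho)}\le2^{-np}=2^{-\sqrt n}.$$

**Step 5: the fingerprints stay different.** Condition on the joint history of all copies just before the seed $u_{j+1}$ is drawn, and suppose $y_{j-1}^\alpha\ne y_{j-1}^{\alpha'}$. Since that seed is fresh, $i_j^\alpha$ is uniform in $\mathbb K_j$.

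The equality $y_j^\alpha=y_j^{\alpha'}$ forces $i_j^\alpha=i_j^{\alpha'}$, and forces this point to be a root of $p_{y_{j-1}^\alpha}-p_{y_{j-1}^{\alpha'}}$. That polynomial is nonzero and has degree less than $n_{j-1}$. So the conditional probability of equality is at most $n_{j-1}/|\mathbb K_j|\le1/n_{j-1}$. Summing over $j$ with Lemma B.1, and adding Step 4, gives the second bound in (b). ∎

### B.2 Proof of Theorem 3.4

The constants in the trade-off come from a pointwise inequality. Let $\psi(v)=\max\{-1,\min\{1,2v\}\}$.

**Lemma B.4.** For $f,\hat f\in[-1,1]$ and $\chi\in\{-1,1\}$,
$$1-(\hat f-\chi)^2\le\psi(f)\chi+2\cdot\mathbf 1[\hat f\ne f].$$

*Proof.* If $\hat f\ne f$, the left side is at most $1$ and the right side is at least $1$. Otherwise put $v=f\chi$. Since $\psi$ is odd, the claim reads $2v-v^2\le\psi(v)$. This holds because $2v-v^2\le\min\{1,2v\}$. ∎

*Proof of the lower bound.* By Lemma B.1, $h^*=O(\log^*n)$. So Lemma B.3 applies if $c$ is small enough and $n$ is large.

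Put $\chi_y(w)=2g(y,w)-1$. Up to sign, these are distinct characters of $\{0,1\}^{b+1}$, so they are orthonormal for $\langle f_1,f_2\rangle=\mathbb E_wf_1(w)f_2(w)$. Let $\Psi=\psi(2F-1)$, and define $\Psi^\alpha$ and $\bar\Psi$ in the same way.

Apply Lemma B.4 with $\hat f=2\widehat Q_{h^*}(z_{h^*},a_{h^*})-1$, $f=2F(W)-1$ and $\chi=\chi_Y(W)$. Taking expectations and using Lemma B.3(a),
$$1-4e_Q\le\mathbb E\langle\Psi,\chi_Y\rangle+2e_{\mathrm{model}}.\tag{2}$$

The map $F(w)\mapsto\Psi(w)$ is $4$-Lipschitz, and $\|\bar\Psi\|_2\le1$. Lemma B.3(b) and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb E\langle\Psi,\chi_Y\rangle
&=\frac1K\sum_\alpha\mathbb E\langle\Psi^\alpha,\chi_{Y^\alpha}\rangle\\
&\le\mathbb E\Big\langle\bar\Psi,\frac1K\sum_\alpha\chi_{Y^\alpha}\Big\rangle+8n^{-1/4}\\
&\le\Big(\frac1{K^2}\sum_{\alpha,\alpha'}\mathbb P[Y^\alpha=Y^{\alpha'}]\Big)^{1/2}+8n^{-1/4}\\
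&\le\Big(\frac1K+\frac2b+2^{-\sqrt n}\Big)^{1/2}+8n^{-1/4}.
\end{aligned}
$$
Let $K\to\infty$ and substitute in (2). ∎

*Proof of attainability.* The latent state contains the true state and a flag, which is set at step $1$ with probability $\theta$. The model applies $\mathbb T$ and copies the flag. The reward head is $r$. Before step $h^*$ we have $Q^*=1$, and the value head outputs $1$.

If the flag is off, the value head outputs $1/2$ from step $h^*$ on. Its squared error is $1/4$, and the model is exact.

If the flag is on, the latent state also contains the bit $\langle y_L,w_{1..b}\rangle\bmod 2$ from step $h^*$ on. The value head adds $w_{b+1}$ to this bit and is exact. The model guesses the bit with a fair coin at step $h^*-1$ and copies it afterwards, for a total error of $1/2$. Averaging over the flag gives the stated errors. ∎

### B.3 Proof of Theorem 3.5

Write $\lambda=\lambda(n,\varepsilon)$. We choose the MDP according to the size of $\varepsilon$.

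**Case $\varepsilon\ge2^{-512}$.** Use the inner-product MDP. An $\varepsilon$-accurate representation has $2e_{\mathrm{model}}+4e_Q\le6/7$, whereas $1-\sqrt{2/b}\ge7/8$. So for large $n$ its size exceeds the bound in Theorem 3.4. Since $\log^*n\le\lambda+5\le6\lambda$, the claim follows.

**Case $\varepsilon<2^{-512}$.** Take
$$b=\lfloor\tfrac18\log(1/\varepsilon)\rfloor,\qquad k=1,\qquad g(y,w)=y/2^b,$$
where $y$ is read as an integer. Then $64\le b\le\frac18\log n$ and $b\ge\log\log(1/\varepsilon)$. Lemma B.1 gives $h^*=L+2\le c_1(\lambda+2)+2=O(\lambda)$.

Suppose an $\varepsilon$-accurate representation violates the claimed bound. For small enough $c$, Lemma B.3 applies. Use it with $K=2$ and an independent uniform bit $W$. By Markov's inequality, for $\alpha=1,2$,
$$
\begin{aligned}
\mathbb P\big[|F^\alpha(W)-Y^\alpha/2^b|\ge2^{-b}/4\big]&\le\varepsilon+16\cdot4^b\varepsilon\le17\varepsilon^{3/4},\\
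\mathbb P\big[|F^\alpha(W)-\bar F(W)|\ge2^{-b}/4\big]&\le8\cdot2^bn^{-1/4}\le8n^{-1/8}.
\end{aligned}
$$
For large $n$, with probability at least $1/2$ none of these four events occurs. In that case $|Y^1-Y^2|<1$, so $Y^1=Y^2$. This contradicts $\mathbb P[Y^1=Y^2]\le2/b+2^{-\sqrt n}$. ∎

### B.4 Proof of Theorem 3.7

Write $\lambda=\lambda(n,\varepsilon)$. If $\lambda<24$, keep the original encoding and model, and compute $Q^*$ by Claim A.3 with $\Delta=\lfloor d/3\rfloor$. This is exact and has size $2^{n^{O(1/d)}}$, as required. From now on assume $\lambda\ge24$.

**Parameters.** Put $\ell=\lfloor\lambda/8\rfloor$, $t=2\ell$ and $\kappa=\lceil\log(2t/\varepsilon)\rceil$. Define
$$\beta_0=4(\lceil\log(1/\varepsilon)\rceil+1),\qquad m_j=4^{\beta_j+\kappa},\qquad\beta_{j+1}=(1+2m_j)\beta_j,\qquad m=m_{t-1}.$$

**Lemma B.5.** Both $2m^\ell\beta_t+\ell\log m$ and $\beta_t+t(1+\log m)+1$ are at most $\log n$.

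*Proof.* Let $\gamma_j=\beta_j+\kappa$. Then
$$\gamma_0\le5\log(1/\varepsilon)+\log t+10\le\exp^{(t)}(1/\varepsilon),\qquad \gamma_{j+1}\le(1+2\cdot4^{\gamma_j})\gamma_j\le\exp^{(2)}(\gamma_j).$$
Hence $\beta_t\le\exp^{(3t)}(1/\varepsilon)$. Since $m\le\beta_t$ and $3^t\le\beta_t$, both quantities are at most $\beta_t^{\beta_t}\le\exp^{(3t+2)}(1/\varepsilon)$. Finally, $n>\exp^{(\lambda-1)}(1/\varepsilon)$ by the definition of $\lambda$, and $3t+3\le\lambda-1$. ∎

**Summaries.** Draw independent uniform seeds $v=(v_{j,i})$ for $0\le j<t$ and $i\in[m_j]$. Let $\tau_0(s)$ list $r(s,a)$ and $Q^*(s,a)$ for both actions, truncated to $\lceil\log(1/\varepsilon)\rceil$ binary places. Define
$$\tau_{j+1}(s)=\Big(\tau_j(s),\ \big(\tau_j(\mathbb T(s,a,v_{j,i}))\big)_{a\in\{0,1\},\,i\in[m_j]}\Big).$$
The string $\tau_j(s)$ has $\beta_j$ bits and is a prefix of $\tau_t(s)$. It depends only on $s$ and the seeds of levels below $j$.

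**A new sampler.** Let $\omega=(u^1,\dots,u^m,\xi)$ consist of $m$ uniform seeds and a uniform rank $\xi\in[m]$. Sort the candidates $\mathbb T(s,a,u^i)$ lexicographically by $\tau_t$, breaking ties by index. Let $\mathbb T_v(s,a,\omega)$ be the candidate of rank $\xi$.

Given $v$ and $u^1,\dots,u^m$, the selected index is uniform. Therefore, for every fixed $v$, the sampler $\mathbb T_v$ has exactly the transition law of $\mathbb T$.

**A predictor.** The string $\sigma=\tau_{j+1}(s)$ contains $m_j$ successor summaries for each action $a$. Let $P_j(\sigma,a,\xi)$ be the one of lexicographic rank $\lceil\xi m_j/m\rceil$ among them.

**Lemma B.6 (The rank predicts the next summary).** For every fixed $s$, $a$ and $j<t$,
$$\mathbb P_{v,\omega}\big[\tau_j(\mathbb T_v(s,a,\omega))\ne P_j(\tau_{j+1}(s),a,\xi)\big]\le\frac{\varepsilon}{2t}.$$

*Proof.* Condition on the seeds of levels below $j$, which fixes the function $\tau_j$. Let $G$ be the distribution function of $\tau_j(\mathbb T(s,a,u))$ in lexicographic order. Let $G_1$ be its empirical version from $u^1,\dots,u^m$, and let $G_2$ be its empirical version from $v_{j,1},\dots,v_{j,m_j}$.

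Sorting by $\tau_t$ also sorts by its prefix $\tau_j$. So the true summary is at most a string $\sigma$ exactly when $\xi/m\le G_1(\sigma)$. The predicted summary is at most $\sigma$ exactly when $\xi/m\le G_2(\sigma)$. If the two summaries differ, these conditions disagree for some $\sigma$.

Both thresholds are multiples of $1/m$, because $m_j$ divides $m$, and both are independent of $\xi$. Each is an empirical mean of indicators with expectation $G(\sigma)$. Hence the failure probability is at most
$$\sum_{\sigma\in\{0,1\}^{\beta_j}}\mathbb E|G_1(\sigma)-G_2(\sigma)|\le2^{\beta_j}\Big(\frac1{2\sqrt m}+\frac1{2\sqrt{m_j}}\Big)\le2^{-\kappa}\le\frac\varepsilon{2t}.\qquad∎$$

**Lemma B.7 (Computing a block of steps).** Let $1\le\Delta\le\log n$. There is a circuit $\mathcal B$ that takes $v$, a state, and $\ell$ pairs $(a,\omega)$, and outputs the state $s'$ reached by $\ell$ steps of $\mathbb T_v$ together with $\tau_t(s')$. Its depth is at most $3\Delta+C_0t$ and its size is $\mathrm{poly}(n)\,2^{O(n^{C_0/\Delta})}$, where $C_0$ depends only on the family.

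*Proof.* The circuit has four stages.

1. Expand the full $m$-ary tree of candidates to depth $\ell$, without making any selection. It has at most $2m^\ell$ nodes and takes depth $O(\ell)$.
2. From every node in parallel, expand the tree of states that defines $\tau_t$. Each such tree has at most $\beta_t$ nodes and takes depth $O(t)$.
3. Compute $\tau_0$ at all these states in parallel, using Claim A.3. This gives $\tau_t$ of every candidate.
4. The selected leaf of the candidate tree is determined by these summaries and the $\ell$ ranks. By Lemma B.5, they total at most $\log n$ bits. Find the leaf by table lookup, and output its state and summary.

The bounds on depth and size follow by adding the four stages. ∎

We now assemble the representation. Set $\Delta=\lfloor d\ell/6\rfloor$, and let $D$ be the depth of $\mathcal B$.

**The encoder.** At step $1$ the encoder draws $v$. On seeing $s_{h+1}$, it draws $\omega_h$ uniformly from
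$$\{\omega:\ \mathbb T_v(s_h,a_h,\omega)=s_{h+1}\}.$$
Since $\mathbb T_v$ has the true transition law, the joint process can equally be generated by drawing a fresh uniform $\omega_h$ and setting $s_{h+1}=\mathbb T_v(s_h,a_h,\omega_h)$. Under every policy, therefore, $\omega_h$ is uniform given the past, and the trajectory of states and actions is independent of $v$.

Define checkpoints $h_i=1+i\ell$ for $i\ge0$. The latent state $z_h$ contains $v$ and all earlier pairs $(a,\omega)$. For $h<h_1$, it also contains $(s_1,\tau_t(s_1))$. For $h_i\le h<h_{i+1}$ with $i\ge1$, it instead contains:

- the pair $(s_{h_{i-1}},\tau_t(s_{h_{i-1}}))$;
- the values of the first $(h-h_i)\lceil D/\ell\rceil$ layers of $\mathcal B$, run on $v$, $s_{h_{i-1}}$ and the pairs $(a,\omega)$ of steps $h_{i-1},\dots,h_i-1$.

**The latent model.** The model takes $\omega_h$ as its seed, records $(a_h,\omega_h)$, and, for $h\ge h_1$, evaluates up to $\lceil D/\ell\rceil$ further layers of $\mathcal B$. By step $h_{i+1}$ all layers are done, and their output $(s_{h_i},\tau_t(s_{h_i}))$ replaces the stored pair. Thus $z_{h+1}=M_h(z_h,a_h,\omega_h)$ with $\omega_h$ uniform given $\eta_h$, so $e_{\mathrm{model}}=0$.

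Allowing one layer for copying, the depth of $M_h$ is at most
$$\lceil D/\ell\rceil+1\le d/2+2C_0+2.$$
This is at most $d$ once $d_0$ is large enough. We have $\Delta=\Omega(d\lambda)$, and $n^{1/(d\lambda)}/\log n\to\infty$ because $\lambda\le\log^*n$. So the size is at most $2^{n^{C/(d\lambda)}}$ for a suitable $C$.

**The heads.** At step $h$, the latent state contains $\tau_t(s_{h'})$ for a checkpoint $h'$ with $0\le h-h'<t$. Put
$$\sigma_0=\tau_t(s_{h'}),\qquad\sigma_{j+1}=P_{t-j-1}(\sigma_j,a_{h'+j},\xi_{h'+j})\quad(0\le j<h-h').$$
The heads read their answers for action $a_h$ from the first $\beta_0$ bits of $\sigma_{h-h'}$. By Lemma B.5, these answers depend on at most $\log n$ input bits, so each head is a single table lookup.

Each pair $(s_{h'+j},a_{h'+j})$ is independent of $(v,\omega_{h'+j})$. We may therefore apply Lemma B.6 at step $h'+j$ with level $t-j-1$. By a union bound, with probability at least $1-\varepsilon/2$ none of these predictions fails. In that case, induction gives $\sigma_j=\tau_{t-j}(s_{h'+j})$ for every $j\le h-h'$. The heads then read $\tau_0(s_h)$ and err by at most $\varepsilon$. Hence, under every policy,
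$$\max\{e_{\mathrm{reward}},e_Q\}\le\varepsilon/2+\varepsilon^2\le\varepsilon.\qquad∎$$
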